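# The amount of anchoring needed by the simultaneous iterative algorithm for the multi-block split equality fixed-point problem with bounded delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the anchored simultaneous algorithm of Wang and Kim in real Hilbert spaces, for any number of blocks that read one another's iterates with bounded delays. A defect of the delay schedule is an index at which an iterate is not read exactly once by every block, or at which the backlogs around a triangle of blocks differ in the two directions. For demicontractive mappings with the usual demiclosedness property, we prove that the algorithm converges strongly on all consistent problems, for small constant step sizes, if and only if the number of defects in every interval is at most a constant times one plus the sum of the anchoring parameters over that interval. For unrelaxed metric projections and nonincreasing anchoring parameters, a weak form of Lions' condition suffices under all bounded delays, and it is necessary whenever the delays are constant and have an unbalanced triangle.

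*Keywords:* Split equality fixed-point problem, demicontractive mapping, delay, anchoring, strong convergence.

*2020 MSC:* 47H09, 47J25, 47J26, 65Y05.

## 1. Introduction

Given closed convex sets $C,Q$ and a bounded linear operator $A$, the split feasibility problem of Censor and Elfving [4] asks for $x\in C$ with $Ax\in Q$. It is usually solved by Byrne's CQ algorithm [3]. Censor and Segal [5] replaced the two sets by fixed point sets. Moudafi [15, 16] then introduced the split equality fixed-point problem (SEFP):

$$\text{Find } x\in F(U),\ y\in F(T)\ \text{ such that } Ax=By. \tag{1.1}$$

He solved it by the alternating scheme

$$\begin{cases}x_{k+1}=U(x_k-\gamma_kA^*(Ax_k-By_k)),\\ y_{k+1}=T(y_k+\gamma_kB^*(Ax_{k+1}-By_k)).\end{cases} \tag{1.2}$$

The simultaneous scheme of Moudafi and Al-Shemas [17] has $x_k$ in place of $x_{k+1}$ in the second line. Both schemes converge weakly.

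In 2017, Wang and Kim [20] added to the simultaneous scheme a relaxation step and an *anchoring* step, which multiplies the iterate by $1-t_k$. They proved strong convergence to the solution of least norm for demicontractive $U,T$ with $I-U$ and $I-T$ demiclosed at $0$. Their only requirements on the anchoring parameters are

$$t_k\in(0,1),\qquad t_k\to0,\qquad \sum_k t_k=\infty. \tag{1.3}$$

The SEFP is meant for decomposition methods and games, where the variables belong to different agents. There may be more than two agents, and their messages may be late, lost or reused. We therefore consider bounded linear operators $A_i:H_i\to H_0$, mappings $U_i:H_i\to H_i$, and the problem

$$\text{Find } x_i\in F(U_i)\ (1\le i\le m)\ \text{ such that } \sum_{i=1}^mA_ix_i=0. \tag{1.4}$$

If block $i$ reads iterate number $\tau_{ij}(k)$ of block $j$ at step $k$, the Wang–Kim algorithm becomes

$$\begin{cases}u_i^k=x_i^k-\gamma A_i^*\sum_{j}A_jx_j^{\tau_{ij}(k)},\\ w_i^k=(1-t_k)u_i^k,\\ x_i^{k+1}=\alpha_{i,k}w_i^k+(1-\alpha_{i,k})U_i(w_i^k).\end{cases} \tag{1.5}$$

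Many sufficient conditions are known for delayed iterations. Bertsekas and Tsitsiklis [2] identify the cluster points of delayed gradient projection methods, and Tseng [19] obtains convergence under an error bound. Other results use random block selection [10, 18], strong convexity [12], or a coordinating projection step [8]. Chow, Wu and Yin [7] treat cyclic updates with vanishing steps or under quasi-strong monotonicity. A difference between two and three blocks is known for the alternating direction method of multipliers [6].

Here we determine exactly which pairs of a bounded delay schedule and a sequence (1.3) make (1.5) converge for small constant $\gamma$. Let $\mathcal D$ be the set of *defects* of the schedule (Definition 2.3). For the mappings considered in [20], the necessary and sufficient condition (Theorem 3.2) is that, for some $B\ge1$,

$$\#(\mathcal D\cap I)\le B\Big(1+\sum_{k\in I}t_k\Big)\quad\text{for every finite interval } I. \tag{D}$$

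For constant delays $d_{ij}$, this says that $d_{ij}+d_{jh}+d_{hi}=d_{ji}+d_{hj}+d_{ih}$ for all $i,j,h$.

Metric projections need much less anchoring. Let $\alpha_{i,k}=0$ and let $\{t_k\}$ be nonincreasing. We show that every bounded schedule is then tolerated for small $\gamma$ if, for some $B\ge1$,

$$\frac1{t_l}\le B\Big(\frac1{t_k}+l-k\Big)\quad\text{for all } k\le l. \tag{L}$$

Conversely, (L) is necessary for all constant delays that violate the triangle identity (Theorem 3.6). Condition (L) is a weak form of the condition $(t_k-t_{k+1})/t_{k+1}^2\to0$ that Lions [13] imposed on Halpern's iteration. Wittmann [21] removed that condition for monotone sequences, and it is absent from [20]. Under delays, its weak form cannot be removed.

Weighted sums of past increments are a standard tool for delayed iterations [2, 18]. Our counterexamples prescribe an orbit first and construct the mappings afterwards, as in Genel and Lindenstrauss [9]. The use of a slowly turning curve in Hilbert space to build convex sets goes back to Hundal [11].

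## 2. Preliminaries

All Hilbert spaces are real. A complex space is given the real part of its inner product, and $\mathbf i$ is the imaginary unit. Intervals of indices consist of nonnegative integers, and $t(I)=\sum_{k\in I}t_k$.

**Definition 2.1.** A mapping $U:H\to H$ with fixed point set $F(U)\ne\emptyset$ is *$\mu$-demicontractive*, where $\mu<1$, if

$$\|Uw-q\|^2\le\|w-q\|^2+\mu\|w-Uw\|^2,\qquad w\in H,\ q\in F(U).$$

It is *firmly quasi-nonexpansive* if this holds with $\mu=-1$, that is, if $\langle Uw-w,Uw-q\rangle\le0$. The mapping $I-U$ is *demiclosed at $0$* if $w_k\rightharpoonup w$ and $w_k-Uw_k\to0$ imply $w\in F(U)$.

The fixed point set of a demicontractive mapping is closed and convex [14]. If $\delta>0$, $0\le\alpha<1$, $\alpha\ge\mu+\delta$ and $x=\alpha w+(1-\alpha)Uw$, expanding the square gives

$$\|x-q\|^2\le\|w-q\|^2-(1-\alpha)(\alpha-\mu)\|Uw-w\|^2\le\|w-q\|^2-\delta\|x-w\|^2. \tag{2.1}$$

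Metric projections, and resolvents of maximal monotone operators having a zero, are continuous and firmly quasi-nonexpansive, and they have the demiclosedness property [1]. Put $\hat t_k=t_k/(1-t_k)$. A point $x$ of a closed convex set $C$ equals $P_C((1-t_k)u)$ if and only if

$$\langle(1+\hat t_k)x-u,\ y-x\rangle\ge0\quad\text{for all } y\in C. \tag{2.2}$$

Throughout, (1.3) holds, $\delta\in(0,1)$ is fixed, and $\alpha_{i,k}\in[0,1-\delta]$. Problem (1.4) is called *admissible* if:

- its solution set $\Omega$ is nonempty and $\|A_i\|\le1$ for all $i$;
- each $U_i$ is $\mu_i$-demicontractive with $\mu_i+\delta\le\inf_k\alpha_{i,k}$;
- each $I-U_i$ is demiclosed at $0$.

**Remark 2.2.** Replacing $(A_i,\gamma)$ by $(sA_i,\gamma/s^2)$ does not change (1.5). So $\|A_i\|\le1$ is only a normalization, and a counterexample for one step size gives one for every larger step size. In counterexamples we discard unused blocks by taking $H_i=\{0\}$.

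**Definition 2.3.** A *schedule* with delay bound $d\ge1$ is a family of integers $\tau_{ij}(k)$, $k\ge0$, such that

$$\tau_{ii}(k)=k,\qquad \max\{0,k-d\}\le\tau_{ij}(k)\le k+1.$$

The value $k+1$ is allowed only when $j<i$, so (1.5) is explicit. Put

$$c_{ij}(l)=\#\{k:\tau_{ij}(k)=l\},\qquad n_{ij}(l)=\sum_{l'=0}^{l}(c_{ij}(l')-1),\qquad n_{ij}(-1)=0.$$

Thus block $i$ reads $x_j^l$ exactly $c_{ij}(l)$ times. We call $n_{ij}(l)\in[-1,d]$ the *backlog*. A triangle $(i,j,h)$ is *balanced at $l$* if

$$n_{ij}(l)+n_{jh}(l)+n_{hi}(l)=n_{ji}(l)+n_{hj}(l)+n_{ih}(l). \tag{2.3}$$

The index $l$ is a *defect* if some $c_{ij}(l)\ne1$ or some triangle is unbalanced at $l$. The set of defects is $\mathcal D$.

**Example 2.4.** The delays are *constant* if $\tau_{ij}(k)=\max\{0,k-d_{ij}\}$. Then $n_{ij}(l)=d_{ij}$ for all $l\ge0$. If all triangles are balanced, then $\mathcal D\subset\{0\}$ and (D) holds. Otherwise every index is a defect, and (D) fails because $t_k\to0$.

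The alternating order has $d_{ij}=-1$ for $j<i$ and $d_{ij}=0$ otherwise. For $m\ge3$ it is unbalanced, since the two sides of (2.3) for the triangle $(1,2,3)$ are $-1$ and $-2$.

The first of the following lemmas is a variant of a lemma of Xu [22].

**Lemma 2.5.** *Let $a_k,\rho_k,\delta_k\ge0$, $\lambda_k\in(0,1]$ and $\sum\lambda_k=\infty$. Suppose that $\sum_I\rho_k\le1+\frac12\sum_I\lambda_k$ for every finite interval $I$, and that*

$$a_{k+1}\le(1-\lambda_k+\rho_k)a_k+\lambda_k\delta_k$$

*for large $k$. Then $\limsup a_k\le4e\limsup\delta_k$.*

*Proof.* We have $\prod_I(1-\lambda_k+\rho_k)\le e\prod_Ie^{-\lambda_k/2}$. Iterate the recursion from a large index $N$ and use $\lambda_k\le4(1-e^{-\lambda_k/2})$. The resulting sum telescopes, so $\limsup a_k\le4e\sup_{k\ge N}\delta_k$. □

**Lemma 2.6.** *Fix the schedule and the parameters. Suppose that for each $\nu\ge1$ there is an admissible problem with continuous firmly quasi-nonexpansive mappings, a solution $p$, and a run of (1.5) with*

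$$\|x^k\|\ge4^\nu(\|x^0\|+\|p\|)>0\quad\text{for some } k.$$

*Then some admissible problem with continuous firmly quasi-nonexpansive mappings has an unbounded run. If all the given mappings are metric projections, so are the new ones.*

*Proof.* Replace each $U_i$ of the $\nu$th problem by $sU_i(\cdot/s)$, with $s$ chosen so that the rescaled data satisfy $\|x^0\|+\|p\|=2^{-\nu}$. Take the Hilbert direct sum over $\nu$. The starting points and the solutions are square summable.

The inequalities $\|U_iw-p_i\|\le\|w-p_i\|$ control the tails, so the sum mappings are well defined and continuous. Firm quasi-nonexpansiveness and demiclosedness are checked coordinatewise. A direct sum of projections is the projection onto the product set. Finally, (1.5) acts coordinatewise, and its $\nu$th coordinate reaches norm at least $2^\nu$. □

## 3. Main results

We work in $H_1\times\dots\times H_m$ and write $\mathbf Ax=\sum_iA_ix_i$. For a run of (1.5) on an admissible problem, put $x^k=x^0$ for $k<0$ and

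$$p=P_\Omega0,\qquad e^k=x^k-p,\qquad r^k=\mathbf Ax^k,\qquad g^k=(x^k-u^k)/\gamma,$$

$$\Delta_k^2=\sum_{l=k-d}^{k}\|x^{l+1}-x^l\|^2,\qquad \Pi_k=\sum_{l=k-d}^{k-1}(l-k+d+1)\|x^{l+1}-x^l\|^2 .$$

The definitions give

$$\Pi_{k+1}-\Pi_k=(d+1)\|x^{k+1}-x^k\|^2-\Delta_k^2,\qquad \max\{\Pi_k,\Pi_{k+1}\}\le d\Delta_k^2, \tag{3.1}$$

$$\|g^k-\mathbf A^*r^k\|+\|g^k-\mathbf A^*r^{k+1}\|\le K\Delta_k, \tag{3.2}$$

where $K=K(m,d)$. Constants named $K$ may change from line to line.

The next lemma shows that, away from defects, the first-order effect of the delays telescopes.

**Lemma 3.1.** *There are $K=K(m,d)$ and numbers $Q_k$ with $|Q_k|\le K(\|e^k\|^2+\Pi_k)$ such that*

$$\langle g^k,e^k\rangle\ge\tfrac12\|r^k\|^2+Q_{k+1}-Q_k-K\Delta_k^2-K1_{\mathcal D}(k)\|e^k\|^2.$$

*Proof.* Put $a_i^k=A_ie_i^k$, so that $\sum_ia_i^k=r^k$. Let

$$q_{ij}^l=\langle a_i^l,a_j^{l+1}-a_j^l\rangle,\qquad \varepsilon_{ij}(k,l)=1_{\{\tau_{ij}(k)\le l\}}-1_{\{k\le l\}}.$$

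The number $\varepsilon_{ij}(k,l)$ vanishes unless $k-d\le l\le k$. Moreover $\sum_k\varepsilon_{ij}(k,l)=n_{ij}(l)$, and

$$a_j^{\tau_{ij}(k)}=a_j^k-\sum_l\varepsilon_{ij}(k,l)(a_j^{l+1}-a_j^l). \tag{3.3}$$

Hence

$$\langle g^k,e^k\rangle=\sum_{i,j}\langle a_i^k,a_j^{\tau_{ij}(k)}\rangle=\|r^k\|^2-\sum_{i,j,l}\varepsilon_{ij}(k,l)q_{ij}^l+O(\Delta_k^2).$$

Let $S_k=\sum_{i,j}\sum_{l<k\le k'}\varepsilon_{ij}(k',l)q_{ij}^l$, where the inner sum is over $l$ and $k'$. It involves only $e^{k-d},\dots,e^k$, so $S_k=O(\|e^k\|^2+\Pi_k)$. Computing $S_{k+1}-S_k$, we obtain

$$\langle g^k,e^k\rangle=\|r^k\|^2+S_{k+1}-S_k-\sum_{i,j}n_{ij}(k)q_{ij}^k+O(\Delta_k^2).$$

Now put $\sigma_{ij}=n_{ij}+n_{j1}-n_{1j}$ and $T_k=\frac12\sum_{i,j}\sigma_{ij}(k-1)\langle a_i^k,a_j^k\rangle$. If $k\notin\mathcal D$, then $\sigma(k)=\sigma(k-1)$, and this matrix is symmetric by (2.3). Since $n_{ij}-\sigma_{ij}$ does not depend on $i$, it follows that

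$$\sum_{i,j}n_{ij}(k)q_{ij}^k=T_{k+1}-T_k+O(\Delta_k^2+\|r^k\|\Delta_k).$$

If $k\in\mathcal D$, the sum on the left, $T_k$ and $T_{k+1}$ are all $O(\|e^k\|^2+\Delta_k^2)$. Take $Q_k=S_k-T_k$ and apply Young's inequality. □

**Theorem 3.2.** *Fix a schedule with delay bound $d$ and parameters as in Section 2.*

*(i) There is $c=c(m,d,\delta)>0$ with the following property. If (D) holds and $0<\gamma\le c/B$, then every run of (1.5) on every admissible problem converges strongly to $P_\Omega0$.*

*(ii) If (D) fails, then for every $\gamma>0$ some admissible problem with continuous firmly quasi-nonexpansive mappings has an unbounded run.*

*Proof of (i).* Put $f^k=x^{k+1}-w^k$, $\beta=\delta/(6d+6)$ and

$$E_k=\|e^k\|^2+2\gamma Q_k+\beta\Pi_k .$$

For small $\gamma$, $E_k$ lies between one half of and twice $\|e^k\|^2+\beta\Pi_k$. We consider only $k$ so large that $t_k\le1/(2d)$. Since $w^k-p=(1-t_k)(u^k-p)-t_kp$, inequality (2.1) gives

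$$\|e^{k+1}\|^2\le(1-t_k)\|u^k-p\|^2-2t_k\langle p,w^k-p\rangle-\delta\|f^k\|^2.$$

Lemma 3.1 gives

$$\|u^k-p\|^2+2\gamma(Q_{k+1}-Q_k)\le\|e^k\|^2-\gamma\|r^k\|^2+\gamma^2\|g^k\|^2+K\gamma\big(\Delta_k^2+1_{\mathcal D}(k)\|e^k\|^2\big).$$

From (3.1) and $x^{k+1}-x^k=f^k-\gamma g^k-t_ku^k$ we get

$$\beta(\Pi_{k+1}-\Pi_k)\le\tfrac\delta2\|f^k\|^2+\tfrac{\gamma^2}2\|g^k\|^2+\tfrac{t_k}2\|u^k-p\|^2+t_k^2\|p\|^2-\beta\Delta_k^2 .$$

Add these three inequalities, and use

$$\|u^k-p\|^2\ge\tfrac12\|e^k\|^2-\gamma^2\|g^k\|^2,\qquad \|g^k\|^2\le K(\|r^k\|^2+\Delta_k^2),\qquad t_k\Pi_k\le\Delta_k^2.$$

For $\gamma$ small in terms of $m,d,\delta$, the result is

$$E_{k+1}\le\big(1-\tfrac{t_k}8+K_1\gamma1_{\mathcal D}(k)\big)E_k-R_k+t_k\psi_k, \tag{3.4}$$

where $K_1=K_1(m,d,\delta)$ and

$$R_k=\tfrac\delta2\|f^k\|^2+\tfrac\beta4\Delta_k^2+\tfrac\gamma2\|r^k\|^2,\qquad \psi_k=t_k\|p\|^2-2\langle p,w^k-p\rangle .$$

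Require also $K_1\gamma B\le1/32$. By (D), the sequences $\lambda_k=t_k/16$ and $\rho_k=K_1\gamma1_{\mathcal D}(k)$ then satisfy the hypotheses of Lemma 2.5. Since $\|w^k-p\|\le\|e^k\|+\Delta_k+\|f^k\|$, we have $\psi_k\le E_k/16+R_k+K\|p\|^2$. By (3.4) and Lemma 2.5, $\{E_k\}$ is bounded. Hence so are $\{x^k\}$, $\{w^k\}$ and $\{\psi_k\}$.

We claim that $\delta_k:=16\max\{0,\psi_k-R_k/t_k\}$ tends to $0$. Otherwise there is a subsequence along which $\delta_k$ stays above a positive number and $w^k\rightharpoonup\bar x$. Along it, $R_k\le t_k\psi_k\to0$. Therefore $U_iw_i^k-w_i^k\to0$, $w^k-x^k\to0$ and $r^k\to0$. Demiclosedness gives $\bar x\in\Omega$. Then $\psi_k\to-2\langle p,\bar x-p\rangle\le0$, a contradiction.

A second application of Lemma 2.5 yields $E_k\to0$.

*Proof of (ii).* For any $N$ and $\epsilon>0$, some interval $I$ with $t(I)\le\epsilon$ contains at least $N$ defects. Indeed, every finite interval $J$ splits into at most $1+t(J)/\epsilon$ pieces, each consisting of an interval of mass at most $\epsilon$ and at most one further point. If the assertion were false, this splitting would give (D).

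*Step 1: gaining energy at a defect.* Let $T>d+2$ be an integer, to be fixed below. To a defect $l\ge2T$ attach the *slot* $[l-2T,l+4T]$, and assign it a type as follows.

- If $c_{ij}(l')\ne1$ for some $|l'-l|\le T$, the type is $(i,j)$, and we put $q=2$.
- Otherwise the backlogs are constant on $[l-T,l+T]$. The type is a triangle unbalanced at $l$, and we put $q=3$.

Keep only the $q$ blocks named by the type. Number them $1,\dots,q$, so that $c_{21}(l')\neq1$ in the first case. Let $\omega=e^{2\pi\mathbf i/q}$. For complex sequences $z_i^k$ define

$$v_i^k=z_i^{k+1}-z_i^k+\gamma\sum_jz_j^{\tau_{ij}(k)},\qquad W_i^k=\langle v_i^k,z_i^{k+1}\rangle+\tfrac2\delta|v_i^k|^2 .$$

Both vanish for the rest state $z_i^k=\omega^i$, which we now modify inside the slot. In this step, implied constants depend only on $d,\delta,\gamma$.

If $q=2$, put $z_1^{l'}=(1+\theta)\omega$ with $\theta$ real. Then $\sum_kv_i^k=\gamma\theta c_{i1}(l')\omega$, and so

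$$\sum_{i,k}W_i^k=\gamma\theta(1-c_{21}(l'))+O(\theta^2).$$

If $q=3$, put $z_i^k=\omega^ie^{\mathbf i\theta_k}$. Here $\theta_k$ moves linearly from $0$ at $k=l$ to $\pm2\pi$ at $k=l+T$, and is constant before and after. Only $O(T)$ steps are affected. Since $\sum_j\omega^j=0$, in each of them $v_i^k=O(1/T)$ and

$$W_i^k=\gamma\sum_j\operatorname{Im}(\omega^{j-i})\,(\theta_k-\theta_{\tau_{ij}(k)})+O(T^{-2}).$$

As in (3.3), $\sum_k(\theta_k-\theta_{\tau_{ij}(k)})=\pm2\pi n_{ij}(l)$. Hence

$$\sum_{i,k}W_i^k=\pm\sqrt3\,\pi\gamma\,(n_{12}+n_{23}+n_{31}-n_{21}-n_{32}-n_{13})(l)+O(1/T).$$

Fix $|\theta|$ small and choose the signs suitably. In both cases, for large $T$, each $\sum_kW_i^k$ is $O(1)$ and their total is at most $-9\eta$. Here $\eta\in(0,1)$ depends only on $d,\delta,\gamma$.

To share this gain among the blocks, add $\chi/T$ to $z_1^k$ for $l+2T<k\le l+3T$, where $\chi\in\mathbb C$ is bounded. None of the previously affected steps changes. The backlogs are bounded, so this adds $\gamma\langle\chi,\omega^i\rangle+O(1/T)$ to $\sum_kW_i^k$. Every real vector with zero sum has the form $(\langle\chi,\omega^i\rangle)_i$, so some $\chi=O(1)$ equalizes the $q$ sums up to $O(1/T)$. We can therefore fix $T$ so that

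$$\sum_{k\in\text{slot}}W_i^k\le-2\eta\quad\text{for each } i. \tag{3.5}$$

*Step 2: storing the gain.* Let $M$ be large. Choose an interval $I$ containing $M$ disjoint slots of the same type. By the opening observation, $t(I)$ can be as small as we wish. Perform Step 1 in each slot, and keep the rest state elsewhere.

Take $H_i=\mathbb C\times\mathbb R$, $A_i(z,\zeta)=z$, and

$$p_i=(0,R),\qquad x_i^k=(z_i^k,\ R-b_i^k).$$

Here $b_i^k=R-1$ for $k\le\min I$, and the positive numbers $b_i^{k+1}$, $k\in I$, are defined by

$$(b_i^{k+1})^2=(b_i^k)^2-2W_i^k-2\beta_k,\qquad \beta_k=\begin{cases}\eta/(6T+1)&\text{in the slots},\\ 3K_0t_k&\text{elsewhere}.\end{cases}$$

The constants are chosen in the order $R,M,K_0$, and then $I$ is chosen with $3K_0t(I)\le\eta/(6T+1)$.

By (3.5), each slot increases $(b_i^k)^2$ by at least $2\eta$. Within a slot it varies by a bounded amount, and its total decrease outside the slots is at most $2$. Thus, for large $R$ and a constant $K$, both independent of $M$ and $K_0$,

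$$R^2/4\le(b_i^k)^2\le R^2+KM .$$

The final value of $(b_i^k)^2$ is at least $2\eta M$.

Compute $u_i^k,w_i^k$ from these points by (1.5), and put

$$f_i^k=x_i^{k+1}-w_i^k=(v_i^k,\ b_i^k-b_i^{k+1})+t_ku_i^k.$$

We claim that

$$\langle f_i^k,x_i^{k+1}-p_i\rangle+\tfrac1\delta\|f_i^k\|^2<0\qquad(0\le k\le\max I). \tag{3.6}$$

Before $I$, the left side equals $t_k(2-R)+2t_k^2/\delta$, which is negative for large $R$. On $I$, it is at most

$$-\beta_k+\big(\tfrac12+\tfrac2\delta\big)(b_i^{k+1}-b_i^k)^2+K_0t_k,$$

provided $K_0$ bounds $\|u_i^k\|\|x_i^{k+1}-p_i\|+\frac2\delta\|u_i^k\|^2$. The upper bound on $b_i^k$ lets us choose such a $K_0$ once $R$ and $M$ are fixed. We have $|b_i^{k+1}-b_i^k|\le2|W_i^k+\beta_k|/R$, and $W_i^k=0$ outside the slots. So the middle term is at most $\beta_k/2$ for large $R$, independently of $M$. The last term is at most $\beta_k/3$. This proves (3.6).

*Step 3: the mappings.* The inequalities (3.6) are strict and finite in number. After a small perturbation of the $b_i^k$, we may therefore assume that the points $w_i^k$ are distinct for each $i$. Put $y_i^k=w_i^k+f_i^k/(1-\alpha_{i,k})$. By (3.6),

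$$\langle y_i^k-w,\ y_i^k-p_i\rangle<0$$

for all $w$ near $w_i^k$. For each $i$, choose continuous functions $\varphi_k:H_i\to[0,1]$ with disjoint supports in these neighborhoods and $\varphi_k(w_i^k)=1$. Define

$$U_iw=p_i+\sum_k\varphi_k(w)(y_i^k-p_i).$$

The point $U_iw$ either equals $p_i$ or lies in the open ball with diameter $[w,p_i]$. Hence $F(U_i)=\{p_i\}$ and $U_i$ is firmly quasi-nonexpansive. It is continuous on a finite-dimensional space, so $I-U_i$ is demiclosed at $0$.

The points $x^k$ form the beginning of a run of (1.5). This run reaches distance $\sqrt{2\eta M}$ from $p$, while $\|x^0\|+\|p\|$ is bounded independently of $M$. Lemma 2.6 completes the proof. □

We turn to metric projections. Their orbits must satisfy (2.2) against all past and future iterates, so a counterexample needs more preparation. From now on $\omega=e^{2\pi\mathbf i/3}$.

**Lemma 3.3.** *Suppose that the delays are constant and some triangle is unbalanced. Its blocks can be numbered $1,2,3$, and real numbers $\phi_j$ can be chosen, so that for all small $\gamma>0$ the numbers*

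$$\kappa_i=1+\gamma\sum_{j=1}^3\omega^{j-i}(\phi_j-d_{ij}),\qquad i=1,2,3,$$

*have positive real and imaginary parts.*

*Proof.* With indices modulo $3$,

$$\operatorname{Im}\kappa_i=\tfrac{\sqrt3}2\gamma\,(\phi_{i+1}-\phi_{i-1}+d_{i,i-1}-d_{i,i+1}).$$

Orient the triangle so that $\sum_i(d_{i,i-1}-d_{i,i+1})>0$. Every real vector with zero sum has the form $(\phi_{i+1}-\phi_{i-1})_i$. So the three imaginary parts can be made equal, and hence positive. The real parts tend to $1$ as $\gamma\to0$. □

**Lemma 3.4.** *Let $\gamma>0$, and let $\kappa_1,\kappa_2,\kappa_3$ have positive real and imaginary parts. There are $a>0$, a complex Hilbert space $E$ and a $C^\infty$ curve $z:\mathbb R\to E$ with the following properties.*

*(a) $z(s)=0$ for $s\le2$, $\|z\|$ is nondecreasing, $\|z(s)\|=s^a$ for $s\ge3$, and $\int\|z'\|^2<\infty$.*

*(b) For $\kappa\in\{\kappa_1,\kappa_2,\kappa_3\}$ define $\xi>0$ by $\frac\gamma2\xi(s)^2=\operatorname{Re}\kappa\int_s^\infty\|z'\|^2$, and put*

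$$\Psi(s,\tilde s)=\langle\kappa z'(s),z(\tilde s)-z(s)\rangle+\gamma\xi(s)(\xi(\tilde s)-\xi(s)),$$

$$\Psi_*(s)=-\langle\kappa z'(s),z(s)\rangle-\gamma\xi(s)^2 .$$

*For each $L>3$ there is $c_L>0$ such that $\Psi_*(s)\ge c_L$ and $\Psi(s,\tilde s)\ge c_L(\tilde s-s)^2$ whenever $s\in[3,L]$ and $\tilde s\in[1,L]$.*

*Proof.* Let $E=L^2((0,\infty),e^{-\lambda}d\lambda)$. For $s>0$ put $z_0(s)(\lambda)=s^{a+\mathbf i\varepsilon\lambda}$, where $a=\beta\varepsilon$. We choose first $\beta>0$ and then $\varepsilon>0$, small enough for all three values of $\kappa=\rho+\mathbf i\sigma$. Direct integration gives

$$\langle\kappa z_0'(s),z_0(se^y)\rangle=\varepsilon s^{2a-1}q(\varepsilon y),$$

$$q(u)=e^{\beta u}\Big[\beta\frac{\rho+\sigma u}{1+u^2}+\frac{2\rho u-\sigma(1-u^2)}{(1+u^2)^2}\Big].$$

Here $q(0)=\beta\rho-\sigma$ and $q'(0)=\rho(2+\beta^2)$. Also $q\ge0$ on $[1,\infty)$, and $q''$ is bounded on $(-\infty,1]$. For $\beta=0$ we have $q(u)-q(0)\ge\rho u/2$ on $[0,1]$. By continuity in $C^1[0,1]$, we can fix $\beta>0$ and $c_0>0$ such that

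$$q(0)<0,\qquad q(u)-q(0)\ge c_0\min\{u,1\}\quad(u\ge0).$$

Let $\xi_0,\Psi^0,\Psi^0_*$ be the functions associated with $z_0$. Assume $b:=\frac12-a\ge\frac14$. Then $\gamma\xi_0(s)^2=\varepsilon^2q'(0)s^{2a-1}/b$, so

$$s^{1-2a}\Psi_*^0(s)=-\varepsilon q(0)-\varepsilon^2q'(0)/b,$$

which is positive for small $\varepsilon$. Moreover

$$s^{1-2a}\Psi^0(s,se^y)=\varepsilon(q(\varepsilon y)-q(0))+\frac{\varepsilon^2q'(0)}b(e^{-by}-1).$$

Fix $Y>4q'(0)/c_0$ and assume $\varepsilon Y\le1$. For $y\ge Y$, the right side is at least $\varepsilon^2(c_0Y-4q'(0))>0$. For $y\le Y$, the linear terms cancel, and Taylor's formula gives the lower bound

$$\varepsilon^2y^2\big(\tfrac18q'(0)e^{-Y/2}-K\varepsilon\big)$$

with $K$ independent of $\varepsilon$. So $z_0$ satisfies the inequalities in (b) when $\varepsilon$ is small.

Finally, let $z=\chi z_0$, where $\chi$ is smooth and nondecreasing, $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$. Then (a) holds. Since $\langle z_0,z_0'\rangle\ge0$, we have $\|z'\|\ge\chi\|z_0'\|$, and therefore $\xi\ge\chi\xi_0$. For $s\ge3$ this gives $\Psi_*(s)=\Psi_*^0(s)$ and

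$$\Psi(s,\tilde s)\ge\chi(\tilde s)\Psi^0(s,\tilde s)+(1-\chi(\tilde s))\Psi^0_*(s),$$

which proves (b). □

The next lemma provides a planar orbit that waits while the anchoring is strong and moves once it has become weak. For $n\in\mathbb N$, let $k_0$ be the first index with $t_{k_0}<1/n$. Put $s_k=(k-k_0)/n$, and let $\bar s_k$ be the point of $[1,4]$ nearest to $s_k$.

**Lemma 3.5.** *Let $\gamma\in(0,1)$ and let $\{t_k\}$ be nonincreasing. There is $c=c(\gamma)>0$ such that, if $1/n\le c$ and $nt_{k_0+n}\le c$, then there are points $y^k\in[1,3]\times[0,1]$ with the following property. For $k\ge1$ put*

$$\tilde v^k=(1+\hat t_{k-1})y^k-(y_1^{k-1},(1-\gamma)y_2^{k-1}),\qquad y^*=(3,0).$$

*The numbers $n\langle\tilde v^k,y^l-y^k\rangle$ and $n\langle\tilde v^k,y^*-y^k\rangle$ are nonnegative for all $k\ge1$ and $l\ge0$. If $s_k\le3$, they are at least $c(\bar s_l-\bar s_k)^2$ and $c$, respectively.*

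*Proof.* Let $\varphi(\zeta)=\vartheta(3-\zeta)^2$ with $\vartheta=(128n)^{-1/2}$. Put $\zeta_0=1$, and let $\zeta_{k+1}$ be the least $\zeta\in[1,3]$ at which

$$G_k(\zeta)=(1+\hat t_k)(\zeta+\varphi(\zeta)\varphi'(\zeta))-\zeta_k-(1-\gamma)\varphi(\zeta_k)\varphi'(\zeta)$$

is nonnegative. It exists because $G_k(3)>0$. If $\zeta_k\ge\zeta_{k-1}$, then $G_k\le G_{k-1}$ on $[1,3]$. By induction, $\{\zeta_k\}$ is nondecreasing.

With $y^k=(\zeta_k,\varphi(\zeta_k))$ we have

$$\tilde v^{k+1}=\eta_k(-\varphi'(\zeta_{k+1}),1)+(G_k(\zeta_{k+1}),0), \tag{3.7}$$

where $\eta_k=(1+\hat t_k)\varphi(\zeta_{k+1})-(1-\gamma)\varphi(\zeta_k)$. If $\zeta_{k+1}=1$, then $\zeta_k=1$ and $\eta_k>0$. If $\zeta_{k+1}>1$, then $G_k(\zeta_{k+1})=0$, and the first coordinate of (3.7) shows again that $\eta_k>0$. In both cases,

$$\langle\tilde v^{k+1},(\zeta,\varphi(\zeta))-y^{k+1}\rangle\ge\eta_k\vartheta(\zeta-\zeta_{k+1})^2,\qquad\zeta\in[1,3]. \tag{3.8}$$

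For $k<k_0$, induction gives $G_k(1)=\hat t_k-16\vartheta^2(\hat t_k+\gamma)\ge0$ and $\zeta_{k+1}=1$. For $k\ge k_0$ we have $\eta_k\le8\vartheta$, and (3.7) gives $\zeta_{k+1}-\zeta_k\le32\vartheta^2=1/(4n)$. Consequently, if $s_{k+1}\le4$, then

$$\zeta_{k+1}\le2,\qquad \eta_k\ge\gamma\vartheta-\vartheta/n\ge\gamma\vartheta/2 .$$

If in addition $s_k\ge1$, then (3.7) gives $\zeta_{k+1}-\zeta_k\ge\gamma\vartheta^2-2\hat t_k\ge\gamma/(256n)$. By monotonicity, $|\zeta_l-\zeta_k|\ge\gamma|\bar s_l-\bar s_k|/256$ for all $k,l$. The assertions now follow from (3.8). □

**Theorem 3.6.** *Let $\alpha_{i,k}=0$ and let $\{t_k\}$ be nonincreasing. Consider admissible problems with $U_i=P_{C_i}$, where the $C_i$ are closed convex sets.*

*(i) There is $c=c(m,d)>0$ with the following property. If (L) holds and $0<\gamma\le c/\sqrt B$, then under every schedule with delay bound $d$, every run of (1.5) converges strongly to $P_\Omega0$, and $\|\sum_iA_ix_i^k\|^2=o(t_k)$.*

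*(ii) If (L) fails, and the delays are constant with an unbalanced triangle, then for every $\gamma>0$ one of these problems has an unbounded run.*

*Proof of (i).* Let $\eta\ge0$ be such that $N_k:=\|x^k\|^2-\|p\|^2+\eta\ge0$ for all large $k$. We consider only large $k$. Taking $y=p$ in (2.2) and using (3.2), we get

$$\|e^{k+1}\|^2-\|e^k\|^2\le-2\gamma\|r^{k+1}\|^2-\hat t_k(\|e^{k+1}\|^2+N_{k+1}-\eta)+K\gamma\Delta_k\|e^{k+1}\|. \tag{3.9}$$

Taking $y=x^k$ instead gives

$$2\|x^{k+1}-x^k\|^2+\gamma(\|r^{k+1}\|^2-\|r^k\|^2)+\hat t_k(N_{k+1}-N_k)\le K\gamma\Delta_k^2 .$$

Put $W_k=\gamma\|r^k\|^2+\frac2{d+1}\Pi_k+\hat t_kN_k\ge0$. For small $\gamma$, (3.1) and the monotonicity of $\{\hat t_k\}$ yield

$$W_{k+1}-W_k\le-\frac{\Delta_k^2}{d+1},\qquad W_{k+1}\le\gamma\|r^{k+1}\|^2+2\Delta_k^2+\hat t_kN_{k+1}. \tag{3.10}$$

Let $\lambda_k=\frac12\min_{j\le k}(1/t_j+k-j)$. Then $\lambda_{k+1}\le\lambda_k+\frac12$, and (L) gives $\frac1{2B}\le\lambda_kt_k\le\frac12$. For large $k$ it follows that $\lambda_k\ge4(d+1)$ and $\hat t_k\lambda_{k+1}\le1$. If $B\gamma^2$ is small in terms of $m,d$, Young's inequality gives

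$$K\gamma\Delta_k\|e^{k+1}\|\le\frac{\lambda_k\Delta_k^2}{2(d+1)}+\frac{\hat t_k}2\|e^{k+1}\|^2 .$$

Hence, by (3.9) and (3.10), $E_k=\|e^k\|^2+\lambda_kW_k$ satisfies

$$E_{k+1}-E_k\le-\tfrac12\hat t_k\|e^{k+1}\|^2-\tfrac12W_{k+1}+\hat t_k\eta\le-\tfrac12\hat t_k(E_{k+1}-2\eta).$$

Since $\sum\hat t_k=\infty$, we conclude that

$$\limsup_k\big(\|e^k\|^2+\gamma\lambda_k\|r^k\|^2\big)\le2\eta. \tag{3.11}$$

The choice $\eta=\|p\|^2$ is always allowed. It shows that $\{x^k\}$ is bounded and $r^k\to0$. All weak cluster points therefore lie in $\Omega$, so $\liminf\|x^k\|\ge\|p\|$. Thus every $\eta>0$ is allowed, and (3.11) proves both assertions.

*Proof of (ii).* By Remark 2.2 we may take $\gamma$ small. Keep the three blocks of Lemma 3.3, and let $z$ be the curve of Lemma 3.4.

*Step 1: the time scale.* For each $B$ there are $k\le l$ with $t_l(1/t_k+l-k)<1/B$. Take

$$n=\lceil\max\{1/t_k+l-k,\ t_l^{-1/2}\}\rceil .$$

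Then $k_0>k$ and $k_0+n\ge l$. Letting $B\to\infty$, we obtain a sequence of integers with

$$n\to\infty,\qquad nt_{k_0+n}\to0 .$$

Fix an integer $L\ge4$ and put $k_1=k_0+Ln$. All $o(\cdot)$ terms below refer to this sequence with $L$ fixed, and they are uniform in the indices $0,\dots,k_1$. In particular, $\hat t_k=o(1/n)$ when $s_k\ge1$.

*Step 2: the orbit.* Let $H_i=E\times\mathbb R\times\mathbb R^2$ and $H_0=E\times\mathbb R^3\times\mathbb R^3$. With $\mathbf e_i$ the standard basis of $\mathbb R^3$, put

$$A_i(z,\xi,y)=(z,\xi\mathbf e_i,y_2\mathbf e_i).$$

Only the first component couples different blocks. Using Lemma 3.5, set

$$x_i^k=(z_i^k,\xi_i^k,Ry^k),\qquad p_i=(0,0,Ry^*),\qquad z_i^k=\omega^iz(s_k+\phi_i/n).$$

The number $R$ will be chosen in Step 4.

To define $\xi_i^k$, fix $i$ and omit it from the notation. Put $Z(s)=z(s+\phi_i/n)$ and

$$V(s)=n\Big[Z(s)-Z\big(s-\tfrac1n\big)+\gamma\sum_j\omega^{j-i}z\big(s+\tfrac{\phi_j-1-d_{ij}}n\big)\Big].$$

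By Taylor's formula, $Z\to z$ and $V\to\kappa_iz'$ in $C^1(-\infty,L]$. For large $n$, both $Z$ and $V$ vanish on $(-\infty,7/4]$. Let $\xi(\cdot),\Psi,\Psi_*$ correspond to $\kappa_i$. Define $\xi^k>0$ by

$$\frac\gamma2(\xi^k)^2=\frac1n\Big[\frac\gamma2\xi(L)^2+\int_{s_k}^L\langle V,Z'\rangle\Big]+\frac{1-\gamma}{n^2}\int_{s_k}^L(\xi')^2+\frac12\sum_{j=k}^{k_1-1}\hat t_j\big(\|z^{j+1}\|^2-\|z^j\|^2\big). \tag{3.12}$$

The last two terms are corrections that will cancel first-order errors. The right side equals $n^{-1}(\frac\gamma2\xi(s_k)^2+o(1))$, so it is positive for large $n$. Its increment from $k-1$ to $k$ is $n^{-2}(\gamma\xi(s_k)\xi'(s_k)+o(1))$. Hence

$$\xi^k=n^{-1/2}(\xi(s_k)+o(1)),\qquad \xi^k-\xi^{k-1}=n^{-3/2}(\xi'(s_k)+o(1)). \tag{3.13}$$

The vector $(1+\hat t_{k-1})x_i^k-u_i^{k-1}$ occurring in (2.2) is $(v^k,\eta^k,R\tilde v^k)$, where

$$v^k=\tfrac1n\omega^iV(s_k)+\hat t_{k-1}z^k,\qquad \eta^k=\gamma\xi^k+(1-\gamma)(\xi^k-\xi^{k-1})+\hat t_{k-1}\xi^k .$$

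When (2.2) is tested at $x_i^l$ and at $p_i$, the first two components contribute, respectively,

$$\Sigma(k,l)=\langle v^k,z^l-z^k\rangle+\eta^k(\xi^l-\xi^k),\qquad \Sigma_*(k)=-\langle v^k,z^k\rangle-\eta^k\xi^k .$$

*Step 3: comparison with the curve.* We claim that, for $s_k\ge3/2$ and $s_l\ge1$,

$$n\Sigma(k,l)\ge\Psi(s_k,s_l)-o(1)(s_l-s_k)^2,\qquad n\Sigma_*(k)=\Psi_*(s_k)+o(1). \tag{3.14}$$

The second relation follows from (3.13) and the convergence of $V$ and $Z$.

For the first, let $l\ne k$, and write $\approx$ for equality up to $o(1/n)(s_l-s_k)^2$. Since $|s_l-s_k|\ge1/n$, this error absorbs terms of size $o(n^{-2})|s_l-s_k|$. We have

$$\langle v^k,z^l-z^k\rangle\approx\frac1n\int_{s_k}^{s_l}\langle V(s_k),Z'(s)\rangle\,ds+\frac{\hat t_{k-1}}2\big(\|z^l\|^2-\|z^k\|^2\big).$$

By (3.13), $\eta^k=\gamma\xi^k+n^{-3/2}((1-\gamma)\xi'(s_k)+o(1))$, and therefore

$$\eta^k(\xi^l-\xi^k)\approx\frac\gamma2\big((\xi^l)^2-(\xi^k)^2\big)-\frac\gamma{2n}(\xi(s_l)-\xi(s_k))^2+\frac{1-\gamma}{n^2}\int_{s_k}^{s_l}(\xi')^2 .$$

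Add these relations and substitute (3.12). The integrals of $(\xi')^2$ cancel. The terms containing $\hat t$ combine to

$$\frac12\sum_{j=\min\{k,l\}}^{\max\{k,l\}-1}|\hat t_{k-1}-\hat t_j|\big(\|z^{j+1}\|^2-\|z^j\|^2\big)\ge0,$$

because $\hat t_j$ is nonincreasing and $\|z^j\|$ is nondecreasing. What remains is $1/n$ times

$$\int_{s_k}^{s_l}\langle V(s_k)-V(s),Z'(s)\rangle\,ds-\frac\gamma2(\xi(s_l)-\xi(s_k))^2. \tag{3.15}$$

By the $C^1$ convergence, replacing $V,Z$ by $\kappa_iz',z$ changes (3.15) by $o(1)(s_l-s_k)^2$. By the definition of $\xi$, the resulting expression is $\Psi(s_k,s_l)$. This proves (3.14).

*Step 4: the sets.* The pair $(z^l,\xi^l)$ is constant for $s_l\le7/4$. So in $\Sigma(k,l)$, an index with $s_l<1$ may be replaced by the index with $s_l=1$. Let $n$ be large.

If $s_k\ge3$, then $\Sigma(k,l)\ge0$ and $\Sigma_*(k)\ge0$, by (3.14) and Lemma 3.4.

If $s_k\le3$, we claim that

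$$n\Sigma(k,l)\ge-KL^a(\bar s_l-\bar s_k)^2,\qquad n\Sigma_*(k)\ge-K, \tag{3.16}$$

with $K$ independent of $L$ and $n$. There are two cases.

- Let $3/2\le s_k\le3$. For $s\in[3/2,3]$, the limiting form of (3.15) gives $|\Psi(s,\tilde s)|\le K(\tilde s-s)^2$ when $\tilde s\in[1,4]$. The definition of $\Psi$ gives $|\Psi(s,\tilde s)|\le KL^a$ when $\tilde s\in[4,L]$. So (3.16) follows from (3.14).
- Let $s_k<3/2$. Then $v^k=0$ and $\eta^k=(\gamma+\hat t_{k-1})\xi^0$. Thus $\Sigma(k,l)$ and $\Sigma_*(k)$ are at least $-K/n$, and $\Sigma(k,l)=0$ unless $s_l>7/4$. Again (3.16) follows.

Choose $R^2=KL^a/c$, with $c$ from Lemma 3.5. The contribution of the third component to (2.2) is always nonnegative, and for $s_k\le3$ it compensates (3.16). Hence, for $1\le k\le k_1$,

$$x_i^k=P_{C_i}(w_i^{k-1}),\qquad\text{where } C_i=\operatorname{conv}\{p_i,x_i^0,\dots,x_i^{k_1}\}.$$

The point $(p_1,p_2,p_3)$ is a solution. Its norm and that of $x^0$ are $O(L^{a/2})$, whereas $\|x^{k_1}\|\ge L^a/2$. Since $L$ is arbitrary, Lemma 2.6 completes the proof. □

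**Remark 3.7.** Condition (L) holds with $B=1$ for $t_k=(k+2)^{-s}$, $0<s\le1$. It fails for $t_k=1/((k+2)\log(k+2))$, although this sequence satisfies (1.3). It also fails whenever $\sup_kt_k/t_{k+1}=\infty$, however slowly $t_k$ tends to zero.

**Remark 3.8.** The theorems have the following limits.

(i) Convergence is proved for small constant step sizes. We do not recover the full range of variable steps allowed in [20] for two blocks without delays.

(ii) The unbounded runs in Theorems 3.2 and 3.6 lie in infinite-dimensional spaces.

(iii) For projections, the necessity of (L) is proved only for constant delays with an unbalanced triangle, which requires $m\ge3$.

## 4. Applications

We say that (1.5) *solves* a class of admissible problems if there is $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, every run on every problem of the class converges strongly to $P_\Omega0$.

**(a) Switching between alternating and simultaneous steps**

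For the two-block problem (1.1), let $\tau_{12}(k)=k$ and $\tau_{21}(k)\in\{k,k+1\}$. Each step is then either simultaneous or alternating, as in (1.2). Call $l\ge1$ a *switch* if steps $l-1$ and $l$ are of different kinds.

**Theorem 4.1.** *This scheme solves the class of all admissible two-block problems if and only if the number of switches in finite intervals $I$ is $O(1+t(I))$. For $t_k=1/(k+2)$, this means that the number of switches in $[k,2k]$ is bounded.*

*Proof.* With two blocks, (2.3) always holds. For $l\ge1$, we have $c_{21}(l)\ne1$ exactly when $l$ is a switch. Apply Theorem 3.2. The last assertion follows by covering $I$ with dyadic intervals. □

**(b) Split equality problem**

For closed convex sets $C_i$, algorithm (1.5) with $\alpha_{i,k}=0$ reads

$$x_i^{k+1}=P_{C_i}\Big((1-t_k)\Big(x_i^k-\gamma A_i^*\sum_jA_jx_j^{\tau_{ij}(k)}\Big)\Big). \tag{4.1}$$

**Theorem 4.2.** *Let the delays be constant and let $\{t_k\}$ be nonincreasing. Then (4.1) solves the class of admissible problems with metric projections if and only if all triangles are balanced or (L) holds. In particular, the alternating order needs only (1.3) for two blocks, and needs exactly (1.3) and (L) for three or more.*

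*Proof.* Combine Example 2.4, Theorem 3.2(i) and Theorem 3.6. □

**(c) Null point problem**

Let $M_i$ be maximal monotone operators. To find $x_i\in M_i^{-1}(0)$ with $\sum_iA_ix_i=0$, replace $P_{C_i}$ in (4.1) by $(I+M_i)^{-1}$. For this problem, no sequence satisfying (1.3) compensates for an unbalanced triangle.

**Theorem 4.3.** *Let the delays be constant. This resolvent scheme solves the class of admissible null point problems if and only if all triangles are balanced. Otherwise, for every $\gamma>0$, there is such a problem with $\dim H_i\le3$ on which a run grows geometrically.*

*Proof.* Sufficiency follows from Theorem 3.2(i).

For the converse, take $\gamma$ small and keep the three blocks of Lemma 3.3. Let $H_i=\mathbb C\times\mathbb R$ and $A_i(z,\zeta)=z$. Put $x_i^k=(z_i^k,\zeta^k)$, where

$$z_i^k=\omega^ie^{\lambda(k+\phi_i)},\qquad \lambda=\varepsilon(\beta+\mathbf i),\qquad \zeta^k=R2^{-k}\prod_{j<k}(1-t_j).$$

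Formula (1.5) gives, as $k\to\infty$,

$$w_i^{k-1}-x_i^k=\big((\nu_i+o(1))z_i^k,\ \zeta^k\big),\qquad \nu_i=-\kappa_i\lambda+O(\varepsilon^2).$$

Choose $\beta>0$ and then $\varepsilon>0$ so small that $\operatorname{Re}\nu_i>0$ for all $i$.

Consider the relation consisting of $(0,0)$ and the pairs $(x_i^k,w_i^{k-1}-x_i^k)$, $k\ge1$. For $l<k$ we have $|z_i^k-z_i^l|\ge(1-e^{-\varepsilon\beta})|z_i^k|$, while the error terms at $k$ and $l$ are $o(|z_i^k|)$ uniformly in $l$. So the complex coordinate contributes a nonnegative amount to all but finitely many of the monotonicity inequalities. The real coordinate contributes a positive multiple of $R^2$ to each of them.

For large $R$ the relation is therefore monotone, and it has a maximal monotone extension $M_i$ [1]. Then $0\in\Omega$ and $x_i^k=(I+M_i)^{-1}w_i^{k-1}$, while $|z_i^k|$ grows geometrically. □
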